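# Approximate Data Processing for Matrix-based Entropy on Log-concave Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix-based entropy is widely used to measure how strongly a neural network compresses its input. This use presumes that processing data does not create entropy. We study that presumption at order one, for the Gaussian kernel with the same bandwidth before and after processing. If either the input or the output of a 1-Lipschitz map is log-concave, we prove that the population entropy grows by at most a universal constant factor, regardless of dimension, covariance and bandwidth. For Gaussian input the factor is one. For log-concave input, a constant-factor bound also holds in expectation at every sample size $n$. It extends to learned maps at an additive cost of $4(\log n)/n$ times the mutual information between the map and the sample. For arbitrary sets of $n$ points, the largest possible factor is $\Theta(\log n/\log\log n)$.

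## 1 Introduction

Matrix-based Rényi's entropy (Sanchez Giraldo, Rao, and Príncipe 2015) measures information through the spectrum of a kernel matrix. Dong et al. (2023) introduced a low-rank variant and used it, at order $1.01$, to train information bottleneck networks. Reading such quantities as measures of compression requires a data processing inequality, and inequalities of this kind have been examined empirically (Yu and Príncipe 2019). The basic question is whether a map that shortens every distance can increase the entropy.

At order one it can. A contraction increases every entry of a Gaussian kernel matrix, but entropy is not monotone in those entries. A nonlinear contraction may spread the data over exponentially many new directions, and the entropy counts these directions.

We show that log-concavity prevents this effect, up to a constant. All results concern order one and the Gaussian kernel at a common bandwidth. Our contributions are as follows:

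- We prove a dimension-free data processing inequality, up to a universal factor, for the population entropy whenever the input or the output is log-concave. It is exact for Gaussian input.
- We determine the entropy of log-concave data from its covariance spectrum, up to universal factors, both in the population and in expectation at each sample size.
- For log-concave input we prove the inequality in expectation for finite samples, with an information term for maps trained on the same sample.
- We find the sharp worst-case factor for $n$ points. It shows that neither log-concavity nor the information term can simply be dropped.

## 2 Related Work

### 2.1 Matrix-based Entropy

Logarithms are natural. The symbols $C$, $\lesssim$ and $\asymp$ involve only universal constants. We use $\kappa(x,x')=e^{-\|x-x'\|^2/2}$, since other bandwidths follow by rescaling.

**Definition 1.** For $x_1,\dots,x_n\in\mathbb R^d$, let $A_{ij}=\kappa(x_i,x_j)/n$ and
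$$S(x_{1:n})=-\operatorname{tr}A\log A.$$
For a random vector $X$, let $S_n(X)=\mathbb E\,S(X_{1:n})$, where the $X_i$ are independent copies of $X$. The population entropy is
$$S(X)=-\operatorname{tr}\rho_X\log\rho_X,\qquad \rho_X=\mathbb E\,\phi(X)\phi(X)^*,$$
where $\phi(x)=e^{-\|x\|^2/2}\big(x^\nu/\sqrt{\nu!}\big)_{\nu\in\mathbb N^d}$ is the feature map of $\kappa$.

The map $\phi$ is 1-Lipschitz and takes unit vectors as values. The population entropy is studied by Bach (2022). It equals $S(x_{1:n})$ when $X$ is uniform on the sample.

### 2.2 Entropy under Contractions

Two cases are elementary. For a linear contraction $D$, the kernel matrix of $x$ is the Hadamard product of those of $Dx$ and $(I-D^\top D)^{1/2}x$. Monotonicity of joint entropy (Sanchez Giraldo, Rao, and Príncipe 2015) then gives
$$S((Dx)_{1:n})\le S(x_{1:n}).\tag{1}$$
At Rényi order $\alpha>1$, the entropy lies between the min-entropy and $\alpha/(\alpha-1)$ times the min-entropy. By Perron–Frobenius, no contraction increases the min-entropy. This gives a factor $\alpha/(\alpha-1)$, which diverges at order one.

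Jozsa and Schlienz (2000) showed that increasing all overlaps of quantum states can increase their entropy. Fanizza (2026) showed that separable states can violate inequalities valid for Shannon entropy. Classical laws therefore cannot be assumed for kernel matrices. For Shannon entropy after adding Gaussian noise, monotonicity under contractions was proved by Aishwarya and Li (2025). We know of no earlier dimension-free bound for nonlinear contractions of order-one matrix-based entropy.

Our upper bound uses moment measures (Cordero-Erausquin and Klartag 2015), their curvature (Kolesnikov 2014), and the identity behind the Stein kernels of Fathi (2019). Its variational step follows the approach of Frank and Lieb (2012). Our lower bound adapts the quantum de Bruijn and Stam arguments (König and Smith 2014; Huber, König, and Vershynina 2017) and uses the slicing theorem (Klartag and Lehec 2025).

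## 3 Data Processing for Log-concave Distributions

For a log-concave vector $X$, let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of its covariance. Put
$$g(a)=(1+a)\log(1+a)-a\log a,\qquad G=\sum_j g(\sigma_j).$$
All maps below act between Euclidean spaces of arbitrary finite dimensions.

**Theorem 1.** Let $X$ be log-concave.

(a) If $f$ is 1-Lipschitz, then $S(f(X))\lesssim G$.

(b) If $X=h(Z)$, where $Z$ is any random vector and $h$ is 1-Lipschitz, then $S(Z)\gtrsim G$.

In particular, $S(X)\asymp G$ and $S(f(X))\lesssim S(X)\lesssim S(Z)$.

**Corollary 1.** Let $X$ be log-concave and $Z=T(X)$, where
$$a\|x-x'\|\le\|T(x)-T(x')\|\le b\|x-x'\|,\qquad a>0.$$
Then $S(f(Z))\lesssim (b/a)^2S(Z)$ for every 1-Lipschitz $f$.

**Remark 1.** Corollary 1 compares two hidden layers when the network up to the earlier layer is bi-Lipschitz. Theorem 1 also applies to labelled data with log-concave classes. By concavity and the mixing bound for entropy, such data satisfy $S(f(X))\le C\,S(X)+H(Y)$, where $H(Y)$ is the Shannon entropy of the label.

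**Theorem 2.** If $X$ is Gaussian and $f$ is 1-Lipschitz, then $S(f(X))\le S(X)$.

## 4 Data Processing for Finite Samples

A sample can have far less entropy than its population, so finite samples need a separate argument. Define
$$G_n=\sum_{\sigma_j\ge1/n}g(\sigma_j),\qquad w=\sum_{\sigma_j<1/n}\sigma_j,\qquad \Phi_n=\min\{\log n,\ G_n+n\,g(w/n)\}.$$

**Theorem 3.** Let $X$ be log-concave, $n\ge2$, and $f$ a fixed 1-Lipschitz map. Then
$$S_n(f(X))\lesssim\Phi_n\asymp S_n(X).$$

**Theorem 4.** Let $X_{1:n}$ be an i.i.d. log-concave sample with $n\ge2$. Let $\theta$ be the output of any algorithm run on it. Suppose that $f_\theta(x)$ is jointly measurable and 1-Lipschitz in $x$. Then
$$\mathbb E\,S\big(f_\theta(X_1),\dots,f_\theta(X_n)\big)\le C\,S_n(X)+\frac{4\log n}{n}\,I(\theta;X_{1:n}).$$

**Remark 2.** Let $S^k$ be the order-one low-rank entropy of Dong et al. (2023), which replaces all but the top $k$ eigenvalues by their average. If the replaced eigenvalues have mass $\tau$, their contribution to $S$ is at least both $\tau\log(1/\tau)$ and $\tau\log(k+1)$. Hence
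$$S\le S^k\le\Big(1+\frac{\log n}{\log(k+1)}\Big)S.$$
Theorems 3 and 4 therefore hold for $S^k$ with this extra factor, which is at most $3$ when $k\ge\sqrt n$.

**Theorem 5.** Let $n\ge16$. If $\|z_i-z_j\|\le\|x_i-x_j\|$ for all $i,j$, then
$$S(z_{1:n})\lesssim\frac{\log n}{\log\log n}\,S(x_{1:n}).$$
This is sharp. Draw $x_{1:n}$ from $\mathcal N(0,I_d/d)$ with $d=\lceil C\log n\rceil$. With probability at least $1-1/n$, we have $S(x_{1:n})\lesssim\log\log n$, while some 1-Lipschitz image of the sample has entropy $\gtrsim\log n$.

## 5 Conclusion

On log-concave data, a fixed contraction increases order-one Gaussian-kernel entropy by at most a constant factor. A learned contraction can exceed that bound in expectation only by retaining information about its training sample. We have not determined the best constant, or whether the factor $\log n$ in Theorem 4 is necessary. The bound for log-concave output is proved only for the population entropy, and we make no claim about data processing for matrix-based mutual information.

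## 6 Proof of Main Results

### 6.1 Preliminaries

We also write $S(\rho)=-\operatorname{tr}\rho\log\rho$, and list eigenvalues $\lambda_i$ in decreasing order. We use six standard facts.

**(F1)** Entropy is concave in the law of the data and invariant under translations. In particular, $S_n(X)\le S(X)$.

**(F2)** The function $g(a)=\int_0^1\log(1+a/s)\,ds$ is increasing and concave. It satisfies $g(ta)\le\max(1,t)g(a)$ and $g(a)\ge\max\{\log(1+a),\,a-a\log a\}$. On positive semidefinite matrices, $\operatorname{tr}g$ is monotone, and it is subadditive by Rotfel'd's inequality. If $B$ has trace $a$ and rank at most $r$, then
$$g(a)\le\operatorname{tr}g(B)\le r\,g(a/r)\le g(a)+a\log r.$$

**(F3)** If $\operatorname{tr}e^{-\mathcal H}=1$, then $S(\rho)\le\operatorname{tr}\rho\mathcal H$ (Gibbs). The diagonal of $\rho_X$ is the law of counts $\nu_j$ that, given $X$, are independent Poisson variables with means $X_j^2$. For $b_j=\mathbb EX_j^2>0$, the diagonal operator
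$$\mathcal H=\sum_j\big[\nu_j\log(1+1/b_j)+\log(1+b_j)\big]\tag{2}$$
therefore gives $S(X)\le\sum_jg(b_j)$.

**(F4)** Let $p$ be a centered Gaussian density with diagonal covariance. By Mehler's formula, the operator with kernel $\sqrt{p(x)}\,\kappa(x,x')\sqrt{p(x')}$ equals $e^{-\mathcal H}$, where
$$\mathcal H=b_0+\sum_j(-a_j\partial_j^2+b_jx_j^2),\qquad a_j,b_j>0\ \ (j\ge1).$$
For variance $s$ in one dimension, its spectrum is geometric with mean $\sqrt{s+1/4}-1/2$. Its entropy is thus
$$\gamma(s)=g\big(\sqrt{s+1/4}-1/2\big),\qquad \gamma'(s)=\frac12\int_0^1\frac{du}{u(1-u)+s}.$$

**(F5)** Let $\pi$ be the law of a vector whose coordinates are independent sums of $M$ random signs, each divided by $\sqrt M$. The features
$$\phi_M(x)=\big(\sqrt{\pi(\omega)}\,e^{i\langle\omega,x\rangle}\big)_\omega$$
are finite-dimensional unit vectors, and $\phi_M$ is 1-Lipschitz. Each $\partial_a\phi_M$ is a unit vector orthogonal to $\phi_M$. Their kernels converge boundedly to $\kappa$, so the kernel operators converge in Hilbert–Schmidt norm under any law. By Fatou's lemma, the corresponding entropies satisfy $S\le\liminf_M S^{(M)}$. For finitely supported laws, $S^{(M)}\to S$.

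**(F6)** Log-concavity is preserved by linear maps, independent sums, and conditioning on convex sets. A centered log-concave vector satisfies $\mathbb E\|X\|^4\lesssim(\mathbb E\|X\|^2)^2$ by Borell's lemma.

We always center a log-concave $X$, diagonalize its covariance, and discard coordinates of variance zero. The deeper results that we cite are the following.

**Lemma 1.**

(i) (Caffarelli 2000) Let $\nabla\Psi$ be the Brenier map from $e^{-U}dy$ to $e^{-V}dx$. If $\nabla^2U\preceq\Lambda I$ and $\nabla^2V\succeq\lambda I$ with $\lambda>0$, then $\nabla\Psi$ is $\sqrt{\Lambda/\lambda}$-Lipschitz.

(ii) (Kolesnikov 2014) If $U,V,\Psi$ are smooth and $V$ is convex, the metric $\nabla^2\Psi$ with measure $e^{-U}dy$ has Bakry–Émery tensor at least $\frac12\nabla^2U$.

(iii) (Bakry, Gentil, and Ledoux 2014) Consider a complete connected manifold with a probability measure whose Bakry–Émery tensor is at least half the metric. Its diffusion semigroup satisfies $\|P_tu\|_2\le\|u\|_{1+e^{-t}}$.

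(iv) (Klartag and Lehec 2025) Every log-concave density $p$ on $\mathbb R^k$ with covariance $\Sigma$ satisfies $\|p\|_\infty\le C^k(\det\Sigma)^{-1/2}$.

For finite samples we work with centered features.

**Lemma 2.** Let $B$ be the empirical covariance of $\phi(x_1),\dots,\phi(x_n)$. Put
$$\eta=\operatorname{tr}B=n^{-2}\sum_{i,j}\big(1-\kappa(x_i,x_j)\big).$$
Then $S(x_{1:n})\le\operatorname{tr}g(B)\le9S(x_{1:n})$. In particular, $\eta\le g(\eta)\le9S(x_{1:n})$.

*Proof.* Write $\rho=\bar\phi\bar\phi^*+B$, where $\|\bar\phi\|^2=1-\eta$. Subadditivity of $-\operatorname{tr}A\log A$ gives
$$S\le\eta-\operatorname{tr}B\log B\le\operatorname{tr}g(B).$$
Since $0\le\kappa\le1$, we have $\lambda_1(\rho)^2\le\operatorname{tr}\rho^2\le1-\eta$. Hence $\lambda_1(B)\le\eta\le2\sum_{i\ge2}\lambda_i(\rho)$. Together with $B\preceq\rho$, this gives $\operatorname{tr}g(B)\le3\sum_{i\ge2}g(\lambda_i(\rho))$. Finally, $g(\lambda)\le3\lambda\log(1/\lambda)$ for $\lambda\le1/2$. ∎

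### 6.2 Proof of Theorem 1(a)

We first construct a diffusion that mixes at a universal rate, while its energy on Lipschitz maps is controlled by the total variance alone.

**Lemma 3.** Let $\mu=e^{-V}dx$ be a probability measure with $V$ smooth and $aI\preceq\nabla^2V\preceq a^{-1}I$ for some $a>0$. There is a symmetric Markov semigroup $P_t=e^{-tL}$ on $L^2(\mu)$ such that
$$\langle1_E,P_t1_E\rangle\le\mu(E)^{2/(1+e^{-t/2})},\qquad \sum_i\|L^{1/2}F_i\|_2^2\le\operatorname{tr}\operatorname{Cov}(\mu)$$
for all Borel sets $E$ and all bounded 1-Lipschitz maps $F:\mathbb R^d\to\mathbb C^q$.

*Proof.* Let $\mathcal K$ consist of the functions $\varphi$ with $\varphi(0)=0$, $\nabla\varphi(0)=0$, and $aI\preceq\nabla^2\varphi\preceq a^{-1}I$ as distributions. This set is convex and compact in $C^1_{\rm loc}$.

For $\varphi\in\mathcal K$, let $\nabla\Psi$ be the Brenier map from $\nu_\varphi\propto e^{-\varphi}$ to $\mu$. Lemma 1(i), applied to this map and its inverse, shows that
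$$\Psi-\Psi(0)-\langle\nabla\Psi(0),\cdot\rangle\in\mathcal K.$$
This self-map of $\mathcal K$ is continuous by stability of optimal transport. The Schauder–Tychonoff theorem gives a fixed point $\varphi$. Thus $\nabla\varphi+b$ transports $\nu_\varphi$ to $\mu$ for some vector $b$, and
$$\det\nabla^2\varphi=\text{const}\cdot e^{V(\nabla\varphi+b)-\varphi}.$$
Interior Monge–Ampère regularity and bootstrapping show that $\varphi$ is smooth.

The metric $\nabla^2\varphi$ is complete because it is comparable to the Euclidean metric. By Lemma 1(ii), its curvature with respect to $\nu_\varphi$ is at least $1/2$. Transfer its diffusion to $L^2(\mu)$ through $\nabla\varphi+b$. The first claim is then Lemma 1(iii) at time $t/2$.

For the second, Lipschitz continuity gives $\operatorname{Re}\sum_i\nabla F_i\nabla F_i^*\preceq I$ almost everywhere. The chain rule and integration by parts give
$$\sum_i\|L^{1/2}F_i\|_2^2\le\int\Delta\varphi\,d\nu_\varphi=\int\|\nabla\varphi\|^2d\nu_\varphi=\operatorname{tr}\operatorname{Cov}(\mu).$$
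The last step uses $\int\nabla\varphi\,d\nu_\varphi=0$. ∎

Fix a 1-Lipschitz map $F$ into the unit sphere of $\mathbb C^q$, and write $S_F(\mu)=S(\int FF^*d\mu)$. The usual mixing bound says that conditioning on a partition lowers entropy by at most the entropy of the partition. The next lemma discounts that cost exponentially.

**Lemma 4.** Let $\mu$ have a log-concave density. Take a finite Borel partition with masses $p_y$ and conditional laws $\mu_y$. For every $t>0$,
$$S_F(\mu)-\sum_yp_yS_F(\mu_y)\le t\operatorname{tr}\operatorname{Cov}(\mu)+2e^{-t/2}H(p).$$

*Proof.* The measures proportional to $(\mu*\mathcal N(0,\epsilon I))\,e^{-\epsilon\|x\|^2/2}$ satisfy the assumptions of Lemma 3. They converge to $\mu$ in total variation and in covariance. Both sides of the claim are continuous along this approximation, so we may assume that Lemma 3 applies to $\mu$.

On $L^2(\mu)$ define $R=\sum_iF_iF_i^*$ and $R_y=p_y^{-1}1_yR1_y$, where $1_y$ multiplies by the indicator of cell $y$. These finite-rank operators have trace one, with entropies $S_F(\mu)$ and $S_F(\mu_y)$. Put
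$$r=e^{-t/2},\qquad \delta=\frac{2r}{1+r},\qquad \Omega=\sum_yp_y^\delta R_y.$$
Since $\Omega$ is block diagonal,
$$-D(R\|\Omega):=S(R)+\operatorname{tr}R\log\Omega=S_F(\mu)-\sum_yp_yS_F(\mu_y)-\delta H(p).$$
Apply monotonicity of relative entropy under the spectral measurement of $L$, followed by the classical Gibbs inequality. This yields
$$-D(R\|\Omega)\le t\operatorname{tr}RL+\log\operatorname{tr}(\Omega P_t).$$
By Lemma 3, $\operatorname{tr}RL\le\operatorname{tr}\operatorname{Cov}(\mu)$. Because $P_t$ is Markov and $|\langle F(x),F(x')\rangle|\le1$,
$$\operatorname{tr}(R_yP_t)\le p_y^{-1}\langle1_y,P_t1_y\rangle\le p_y^{2/(1+r)-1}=p_y^{1-\delta}.$$
Hence $\operatorname{tr}(\Omega P_t)\le1$. The claim follows from $\delta\le2r$. ∎

*Proof of Theorem 1(a).* By (F5), it suffices to bound $S_F(\mu)$ for $F=\phi_M\circ f$, where $\mu$ is the law of $X$.

For $k\ge0$ put $s_k=e^{1-2^k}$, and define a partition into boxes as follows. For each coordinate with $\sigma_j\ge s_k$, cut $[-\sigma_j/\sqrt{s_k},\,\sigma_j/\sqrt{s_k}]$ into intervals of length at most $\sqrt{s_k}$, and add the two outer rays. This needs at most $5\sigma_j/s_k\le(1+\sigma_j/s_k)^3$ pieces. Leave the other coordinates uncut.

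Let $Y_k$ be the box containing $X$. Then
$$H(Y_k)\le3\sum_j\log(1+\sigma_j/s_k)\le3G/s_k.$$
By (F6), the outer rays contribute $\lesssim s_k$ to $\mathbb EX_j^2$. Therefore
$$v_k:=\mathbb E\operatorname{tr}\operatorname{Cov}(X\mid Y_0,\dots,Y_k)\lesssim\sum_j\min(\sigma_j,s_k).$$

Let $E_k$ be the mean entropy $S_F$ of the law of $X$ given $Y_0,\dots,Y_k$. Since $v_k\to0$ and $q$ is finite, $E_k\to0$. The mixing bound gives $S_F(\mu)-E_0\le3G$. All conditional laws are log-concave, so Lemma 4 with $t=2^{k+2}$ gives
$$E_{k-1}-E_k\le2^{k+2}v_{k-1}+6Ge^{-2^k}\qquad(k\ge1).$$
Since $\log(s_{k-1}/s_k)=2^{k-1}$, every $\sigma>0$ satisfies
$$\sum_{k\ge0}2^k\min(\sigma,s_k)\le\min(\sigma,1)+2\int_0^1\min(\sigma,s)\frac{ds}{s}\le3g(\sigma).$$
Summing over $k$ proves $S_F(\mu)\lesssim G$. ∎

### 6.3 Proof of Theorem 1(b) and Corollary 1

Let $N$ be an independent standard Gaussian vector. Write
$$I_Z(s)=I(Z;Z+\sqrt sN),\qquad e_Z(s)=\mathbb E\big\|Z-\mathbb E[Z\mid Z+\sqrt sN]\big\|^2.$$
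For finitely supported $Z$, the function $e_Z$ is nondecreasing, and Guo, Shamai, and Verdú (2005) show that
$$I_Z(s)=\frac12\int_s^\infty e_Z(r)\,r^{-2}dr.\tag{3}$$

**Lemma 5.** If $Z\in\mathbb R^d$ has finite support, then $S(Z)\ge\frac12\int_0^1I_Z(s)\,ds$.

*Proof.* Put $Y=Z+\sqrt sN$, $\psi=\phi_M(Y)$ and $\rho_s=\mathbb E\psi\psi^*$. For $s>0$ this matrix is positive definite. Let $\Omega_a=\operatorname{diag}(\omega_a)$, and define
$$\delta_a=\mathbb E\,\partial_a(\psi\psi^*)=i[\Omega_a,\rho_s].$$
The heat equation reads $\dot\rho_s=-\frac12\sum_a[\Omega_a,[\Omega_a,\rho_s]]$. In an eigenbasis of $\rho_s$, it gives
$$\frac d{ds}S(\rho_s)=\frac12\int_0^1\sum_{a,i,j}\frac{|(\delta_a)_{ij}|^2}{u\lambda_i+(1-u)\lambda_j}\,du.\tag{4}$$

Let $\xi=-\nabla\log p_Y(Y)=(Y-\mathbb E[Z\mid Y])/s$. Integration by parts and orthogonality give
$$\delta_a=\mathbb E[\xi_a\psi\psi^*],\qquad \mathbb E\|\xi\|^2=d/s-e_Z(s)/s^2.$$
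Fix $u\in(0,1)$, and set $b=u(1-u)$ and $t=b/(b+s)$. Combining the two expressions for $\delta_a$ gives $\delta_a=\mathbb E\psi\alpha^*+\mathbb E\beta\psi^*$, where
$$\alpha=t\,\partial_a\psi+u(1-t)\xi_a\psi,\qquad \beta=t\,\partial_a\psi+(1-u)(1-t)\xi_a\psi.$$
The random variables $\psi_i/\sqrt{\lambda_i}$ are orthonormal. By the Cauchy–Schwarz and Bessel inequalities and (F5),
$$\sum_{i,j}\frac{|(\delta_a)_{ij}|^2}{u\lambda_i+(1-u)\lambda_j}\le\frac{\mathbb E\|\alpha\|^2}{u}+\frac{\mathbb E\|\beta\|^2}{1-u}=\frac{t^2}{b}+(1-t)^2\,\mathbb E\xi_a^2.$$
Summed over $a$, the right side equals $d/(b+s)-e_Z(s)/(b+s)^2$. Since $b\le u$, equation (4) and (F4) imply
$$\frac d{ds}S(\rho_s)\le d\,\gamma'(s)-\frac{e_Z(s)}{2s(1+s)}.$$

Integrate over $(0,T)$ and let $M\to\infty$. By (F1) and (F5),
$$d\,\gamma(T)\le S(Z+\sqrt TN)\le S(Z)+d\,\gamma(T)-\int_0^T\frac{e_Z(s)}{2s(1+s)}\,ds.$$
Cancel $d\,\gamma(T)$ and let $T\to\infty$. By (3),
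$$\int_0^1I_Z(s)\,ds=\frac12\int_0^\infty e_Z(s)\frac{\min(s,1)}{s^2}\,ds\le\int_0^\infty\frac{e_Z(s)}{s(1+s)}\,ds\le2S(Z).\qquad∎$$

*Proof of Theorem 1(b).* First let $Z$ have finite support. Put $U=Z+\sqrt sN$ and $V=h(Z)+\sqrt sN'$, with independent noises. A contraction does not increase total variance, even conditionally. The Gaussian capacity bound and (3) therefore give
$$I_{h(Z)}(s)\le I(U;V)+I(h(Z);V\mid U)\le I_Z(s)+\frac{e_Z(s)}{2s}\le2I_Z(s).$$
For general $Z$, apply this bound and Lemma 5 to its empirical measures. By (F1), weak lower semicontinuity of mutual information, and Fatou's lemma,
$$S(Z)\ge\frac14\int_0^1I_X(s)\,ds.\tag{5}$$

Let $\mathsf h$ denote differential entropy, and put $a_j=2\mathsf h(X_j\mid X_{<j})-\log(2\pi e)$. The chain rule and the conditional entropy power inequality give
$$I_X(s)\ge\frac12\sum_j\log(1+e^{a_j}/s).$$
Apply Lemma 1(iv) to each marginal $(X_1,\dots,X_k)$. For a universal $c\in(0,1]$, it gives
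$$\sum_{j\le k}a_j\ge\sum_{j\le k}\log(c\sigma_j)\qquad\text{for every }k.$$
The $\sigma_j$ are decreasing, and $a\mapsto\log(1+e^a/s)$ is increasing and convex. Weak majorization gives $I_X(s)\ge\frac12\sum_j\log(1+c\sigma_j/s)$. By (5) and (F2), $S(Z)\ge cG/8$. ∎

*Proof of Corollary 1.* By Kirszbraun's extension theorem, $aX$ is a 1-Lipschitz image of $Z$. Also, $f(Z)$ is a 1-Lipschitz image of $bX$. Apply both parts of Theorem 1 and use $g(b^2\sigma)\le(b/a)^2g(a^2\sigma)$. ∎

### 6.4 Proof of Theorem 2

Let $F=\phi_M\circ f$ and $R=\sum_i(\sqrt pF_i)(\sqrt pF_i)^*$ on $L^2(dx)$. Take $\mathcal H$ from (F4). Since $\|F\|=1$, we have $\operatorname{Re}\langle F,\partial_jF\rangle=0$. Hence
$$S(R)\le\operatorname{tr}R\mathcal H=b_0+\sum_j\Big[a_j\Big(\frac1{4\sigma_j}+\mathbb E\|\partial_jF(X)\|^2\Big)+b_j\sigma_j\Big].$$
Here $\|\partial_jF\|\le1$. With $\phi$ in place of $F$, all these norms equal one and the right side is $\operatorname{tr}(e^{-\mathcal H}\mathcal H)=S(X)$. Thus $S(R)\le S(X)$, and (F5) completes the proof. ∎

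### 6.5 Proof of Theorem 3

From now on $m=\log n$. Define the truncated entropy
$$T(\rho)=\sum_i\lambda_i\min\{\log(1/\lambda_i),m\}.$$

**Lemma 6.** For any $Z$ and $n\ge4$, put $W=-\log\big(\frac1nI+\frac{n-1}n\rho_Z\big)$. Then $0\preceq W\preceq mI$. The eigenvalue of $W$ corresponding to an eigenvalue $\lambda$ of $\rho_Z$ is at least $\frac12\min\{\log(1/\lambda),m\}$. Moreover,
$$S_n(Z)\ge\operatorname{tr}\rho_ZW\ge T(\rho_Z)/2.$$

*Proof.* The function $a\mapsto-\log(\frac1n+\frac{n-1}ne^{-a})$ is increasing and concave on $[0,\infty)$, with values in $[0,m]$. It vanishes at $0$ and is at least $m/2$ at $a=m$. This proves the eigenvalue bounds.

Write $\phi_i=\phi(Z_i)$. The empirical operator satisfies $\hat\rho\preceq\frac1nI+\frac1n\sum_{i\ge2}\phi_i\phi_i^*$. Operator monotonicity and concavity of the logarithm now give
$$S_n(Z)=-\mathbb E\langle\phi_1,(\log\hat\rho)\phi_1\rangle\ge\operatorname{tr}\rho_ZW.\qquad∎$$

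Split $X=X'+X''$, where $X'$ keeps the coordinates with $\sigma_j\ge1/n$.

**Upper bound.** We have $\|\phi(f(X))-\phi(f(X'))\|\le\|X''\|$. The empirical feature covariances of $f(X)$ and $f(X')$ therefore satisfy $B\preceq2B'+2B''$, where $B''$ has rank at most $n$ and $\mathbb E\operatorname{tr}B''\le w$. By Lemma 2, (F1), (F2) and Theorem 1(a),
$$S_n(f(X))\le18S(f(X'))+2n\,g(w/n)\lesssim G_n+n\,g(w/n).$$
Also $S_n(f(X))\le m$.

**Lower bound for bounded $n$.** Let $v=\sum_j\sigma_j$, and let $\tilde X$ be an independent copy of $X$. By (F6) and the Paley–Zygmund inequality, $\|X-\tilde X\|^2\ge v$ with probability $\gtrsim1$. Lemma 2 and concavity of $g$ give, for every $n\ge2$,
$$S_n(X)\ge\tfrac1{18}\,\mathbb E\,g\big(1-\kappa(X,\tilde X)\big)\gtrsim g(\min(v,1)).\tag{6}$$
We have $\Phi_n\le m$ always, and $\Phi_n\le2n\,g(v)$ when $v\le1$. This settles bounded $n$, so assume that $n$ exceeds a large universal constant.

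**Large variances.** Suppose $G_n>0$. Scale down the coordinates of $X'$ whose variance exceeds $n$ to variance $n$. Then keep coordinates until their values of $g$ first sum to at least $m$, or until none remain. This produces a linear contraction $U$ of $X$ with variances $b_j\in[1/n,n]$. The sum $G'=\sum_jg(b_j)$ satisfies
$$\min(m,G_n)\le G'\le3m,\qquad G'\ge1/n.$$

Put $\rho=\rho_U$ and $T=T(\rho)$. Take $\mathcal H$ from (2), and let $\beta_j=\log(1+1/b_j)\le2m$. The Poisson description in (F3), together with (F6), gives
$$\operatorname{tr}\rho\mathcal H^2=\mathbb E\Big(\sum_j\big[\beta_jU_j^2+\log(1+b_j)\big]\Big)^2+\sum_j\beta_j^2b_j\lesssim mG'.$$
Let $Q$ project onto the eigenvalues of $\rho$ below $1/n$, and put $\tau=\operatorname{tr}\rho Q\le T/m$. Apply Gibbs' inequality to $\rho Q/\tau$, followed by Cauchy–Schwarz. We obtain
$$S(U)\le T+\sqrt{\tau\operatorname{tr}\rho\mathcal H^2}+\tau\log(1/\tau)\le3T+C\sqrt{TG'}+G'/n.$$
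The last step uses $\tau\log(1/\tau)\le2m\tau+n^{-2}$. Theorem 1(b) gives $S(U)\gtrsim G'$, so $T\gtrsim G'$ for large $n$. By (1) and Lemma 6,
$$S_n(X)\gtrsim\min(m,G_n).\tag{7}$$

**Small variances.** Suppose $w>0$. Put $a=\min(w,1)$ and $V=\sqrt{a/w}\,X''$. By (F2),
$$\min\{m,\,n\,g(w/n)\}\le g(a)+am.$$
By (6), $S_n(V)\gtrsim g(a)$. If $a\le n^{-1/2}$, this is also $\gtrsim am$.

Otherwise, consider the compression of $\rho_V$ to the monomials of degree one:
$$B_1=\mathbb E\big[e^{-\|V\|^2}VV^\top\big]\preceq I/n.$$
The Paley–Zygmund and Markov inequalities give $\operatorname{tr}B_1\gtrsim a$. For $k=\lceil n^{1/4}\rceil$, interlacing gives
$$\sum_{i>k}\lambda_i(\rho_V)\ge\operatorname{tr}B_1-k/n\gtrsim a.$$
Each of these eigenvalues is at most $1/k$, so $T(\rho_V)\gtrsim am$.

In both cases, (1) and Lemma 6 give $S_n(X)\gtrsim\min\{m,\,n\,g(w/n)\}$. Together with (7), this proves the theorem. ∎

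### 6.6 Proof of Theorem 4

Let $z_i=f_\theta(X_i)$, and let $\hat\rho$ be their empirical operator, with eigenvalues $\hat\lambda_k$. Let $\eta$ be the quantity in Lemma 2 for $X_{1:n}$. A contraction does not increase this quantity, so $1-\hat\lambda_1\le\eta$. For $n<4$, Lemma 2 and (F2) already give $S(z_{1:n})\le g(\eta)+\eta m\lesssim S(X_{1:n})$.

For $n\ge4$, separate the top eigenvalue and compare the others with the weights $k^{-2}$, whose sum over $k\ge2$ is below one. This gives
$$S(z_{1:n})\le g(\eta)+2\sum_{k\le n}\hat\lambda_k\log k.$$
For each fixed value of $\theta$, let $W_\theta$ be the operator in Lemma 6 for $f_\theta(X)$. Define
$$\ell_\theta(x)=\big\langle\phi(f_\theta(x)),W_\theta\,\phi(f_\theta(x))\big\rangle\in[0,m].$$
For $k\le n$, the $k$th smallest eigenvalue of $W_\theta$ is at least $\frac12\log k$. Ky Fan's principle and Lemma 2 therefore give
$$S(z_{1:n})\le9S(X_{1:n})+\frac4n\sum_i\ell_\theta(X_i).\tag{8}$$

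For fixed $\theta$, Lemma 6 and Theorem 3 give $\mathbb E\,\ell_\theta(X)\le C\,S_n(X)$. We finish with the change of measure used by Xu and Raginsky (2017). Since $e^u\le1+2u$ on $[0,1]$, the Donsker–Varadhan inequality gives
$$\mathbb E\sum_i\frac{\ell_\theta(X_i)}m\le I(\theta;X_{1:n})+\frac{2Cn}{m}\,S_n(X).$$
Substituting in (8) proves the theorem. ∎

### 6.7 Proof of Theorem 5

**Upper bound.** Write $S=S(x_{1:n})$, and take $B$ and $\eta$ from Lemma 2. We may assume $\eta>0$. Put $k=\lceil\sqrt m\rceil$ and $\tau=\sum_{i>k}\lambda_i(B)$. These eigenvalues are at most $1/k$, so $\tau\log k\le9S$.

Project the centered features onto the top $k$ eigenvectors of $B$, obtaining vectors $u_i$ with $\|u_i\|^2\le n\eta$. Cover the ball of radius $\sqrt\eta$ and the $O(m)$ dyadic shells around it by nets of relative precision $1/(2\sqrt m)$. This divides the sample into $J$ groups, with $\log J\lesssim\sqrt m\log m$. Each $u_i$ has squared distance at most $(\|u_i\|^2+\eta)/m$ from its net point. The mean within-group variance of the features is thus at most $\tau+2\eta/m$.

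Pairwise distances between the $\phi(z_i)$ are no larger than those between the $\phi(x_i)$. Their covariance is therefore a sum of two terms:

- a between-group term of rank at most $J$ and trace at most $\eta$;
- a within-group term of rank at most $n$ and trace at most $\min(\eta,\tau+2\eta/m)$.

Lemma 2 and (F2) give
$$S(z_{1:n})\le2g(\eta)+\eta\log J+\tau m+2\eta\lesssim\frac m{\log m}\,S.$$

**Sharpness.** We use the familiar near-simplex geometry of random points in dimension $O(\log n)$ (Johnson and Lindenstrauss 1984). For large enough $C$, chi-square tail bounds show that, with probability at least $1-1/n$,
$$\|x_i\|^2\le2\quad\text{and}\quad\|x_i-x_j\|\ge1\qquad\text{for all }i\ne j.$$
Then (F3) gives $S(x_{1:n})\le d\,g(2/d)\lesssim\log\log n$.

The map $x_i\mapsto e_i/\sqrt2\in\mathbb R^n$ is 1-Lipschitz, and it extends to $\mathbb R^d$ by Kirszbraun's theorem. The normalized kernel matrix of its image has the eigenvalue $(1-e^{-1/2})/n$ with multiplicity $n-1$. Its entropy is therefore $\gtrsim\log n$. ∎
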